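# Exact Error Bounds and Optimal Convergence Balls for Two Three-Step Iterative Procedures under Radial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Mallawi proved local convergence of two three-step Newton-type procedures under three conditions on the first derivative. We drop one condition and impose another only along rays from the solution. For the resulting class of $C^1$ operators, with arbitrary continuous strictly increasing moduli, we determine the exact worst-case error of one iteration over all real Banach spaces. This gives a convergence radius that is optimal, in the sense that on any larger ball the hypotheses allow an iterate to leave the ball. For the first procedure, the radius is always strictly larger than the earlier one. With a center constant $L_0$ and a Lipschitz constant $L\ge 5L_0/3$, it remains optimal under the earlier, stronger hypotheses. For $L=L_0$, it raises the reported value $0.4353/L$ to at least $0.5656/L$, and no radius above $0.5662/L$ is possible in this sense. A quadratic system in $\mathbb R^3$ shows that the worst-case one-step order of this procedure is six rather than eight.

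**Keywords:** nonlinear equations; Banach space; local convergence; optimal radius; order of convergence

**MSC:** 65J15; 65H10

## 1. Introduction

We consider the approximation of a solution $x_*$ of

$$F(x)=0, \tag{1}$$

where $F:\Omega\subset\mathbb B_1\to\mathbb B_2$ acts between real Banach spaces and $\Omega$ is open and convex. For $\sigma=0,1,2,\dots$, put

$$y_\sigma=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma),\qquad A_\sigma=F'(y_\sigma)^{-1}F'(x_\sigma).$$

The two procedures studied here complete this Newton step by

$$\begin{aligned}z_\sigma&=y_\sigma-\left[\tfrac54I-\tfrac12A_\sigma+\tfrac14A_\sigma^2\right]F'(y_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\left[\tfrac32I-A_\sigma+\tfrac12A_\sigma^2\right]F'(y_\sigma)^{-1}F(z_\sigma),\end{aligned}\tag{2}$$

and by

$$\begin{aligned}z_\sigma&=y_\sigma-\left[\tfrac14I+\tfrac12A_\sigma+\tfrac14A_\sigma^2\right]F'(x_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\left[\tfrac12I+\tfrac12A_\sigma^2\right]F'(x_\sigma)^{-1}F(z_\sigma).\end{aligned}\tag{3}$$

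Both are presented as eighth-order methods by Behl, Argyros and Mallawi [1]; see also [2,3]. Theorem 1 of [1] gives a convergence radius $r$ and error bounds for (2), and its Theorem 2 does the same for (3). With $\Gamma=F'(x_*)^{-1}$, their hypotheses near $x_*$ are

$$\begin{gathered}\|\Gamma(F'(x)-F'(x_*))\|\le\psi_0(\|x-x_*\|),\qquad \|\Gamma(F'(x)-F'(y))\|\le\psi(\|x-y\|),\\ \|\Gamma F'(x)\|\le v(\|x-x_*\|).\end{gathered}\tag{B}$$

Related sufficient conditions for multi-step methods appear in [4,5]. For Newton's method, the best radius is known. It is $2/(3L)$ in the Lipschitz case [6], and Wang [7] and Ferreira [8] found it under conditions imposed only along rays from $x_*$. We take the radial form of our hypotheses from them. Exact worst cases are also the aim of performance estimation, which treats second-order methods for functions of one variable in [9]. We know of no such result for (2) or (3).

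Three questions remain after [1].

1. Are all the conditions (B) needed?
2. What are the best error bounds? For a Lipschitz derivative, the bound in [1] for (2) has only order four.
3. What is the largest radius for which the theorem is true?

We show that $v$ is unnecessary and that $\psi$ is needed only along rays (Theorem 1). For this larger class of operators, our error bounds and radius are best possible over all real Banach spaces, for both procedures (Theorem 2). For (2), the radius always exceeds $r$ (Proposition 2). If $\psi_0(\theta)=L_0\theta$ and $\psi(\theta)=L\theta$ with $L\ge5L_0/3$, the radius for (2) is optimal even under (B) (Theorem 3). The third procedure of [1] is not considered.

The proofs expand the error as a power series in two noncommuting operators, and collect equal terms before taking norms. The extremal examples use two standard devices: shifts on an $\ell^1$-sum, which prevent further cancellation, and a logarithmic cutoff.

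## 2. Local Convergence

We first define the scalar functions and the radius. Let $\psi_0,\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing. We also allow $\psi\equiv\infty$. A *profile* is a continuous function $\varphi:[0,\infty)\to\mathbb R$ such that

$$\varphi(0)=0,\qquad|\varphi(\theta)|\le\psi_0(\theta),\qquad|\varphi(\theta)-\varphi(\theta')|\le\psi(|\theta-\theta'|).\tag{4}$$

We assume that a nonzero profile exists. Otherwise the conditions below force $F$ to be affine on the ball considered. A profile is *strict* if it equals $\lambda\varphi$, where $0<\lambda<1$ and $\varphi$ is a $C^\infty$ profile vanishing near $0$.

For any continuous scalar or operator function $\varphi$, write $\bar\varphi(\theta)=\int_0^1\varphi(\mu\theta)\,d\mu$ and $\varphi^\sharp=\varphi-\bar\varphi$. Define a seminorm on $\mathbb R^2$ by

$$N_\theta(c,c')=\sup\{c\varphi(\theta)+c'\varphi^\sharp(\theta):\varphi\text{ a profile}\},\tag{5}$$

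and put

$$\alpha(\theta)=N_\theta(1,0),\qquad\beta(\theta)=N_\theta(0,1),\qquad\nu(\theta)=N_\theta(1,-1).$$

By (4), $\alpha\le\psi_0$, $\beta\le\bar\psi$ and $\nu\le\min\{\psi_0,\bar\psi\}$.

**Lemma 1.**

(a) *There is $\kappa>0$ such that $\psi(\theta)\ge\kappa\min\{\theta,1\}$.*

(b) *$N_\theta(c,c')$ is nondecreasing in $\theta$. The functions $\alpha,\beta$ are positive on $(0,\infty)$, and $\alpha$ is strictly increasing.*

(c) *If $c,c'\ge0$, then $N_\theta(c,c')=c\alpha(\theta)+c'\beta(\theta)$.*

(d) *Every profile is a locally uniform limit of strict profiles.*

**Proof.** (a) Take a profile with $\varphi(\theta_0)\ne0$. Subdividing $[0,\theta_0]$ gives $|\varphi(\theta_0)|\le(1+\theta_0/\theta)\psi(\theta)$ for $\theta>0$.

(b) If $\varphi$ is a profile and $0\le\lambda\le1$, then $\varphi(\lambda\,\cdot)$ is a profile. This proves monotonicity. By (a), a small multiple of any bounded Lipschitz function vanishing near $0$ is a profile. This proves positivity.

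Now let $\theta'=\theta+2\varepsilon>\theta$. Choose a nondecreasing profile $\chi$ that vanishes on $[0,\theta+\varepsilon]$ and equals a constant $c>0$ on $[\theta',\infty)$. Take $c$ so small that $c\le\psi_0(\theta+\varepsilon)-\psi_0(\theta)$ and $\psi(\mu)+c\le\psi(\mu+\varepsilon)$ for $0\le\mu\le\theta$. Then $\varphi(\min\{\cdot,\theta\})+\chi$ is a profile whenever $\varphi$ is. Hence $\alpha(\theta')\ge\alpha(\theta)+c$.

(c) Let $\varphi_1$ and $\varphi_2$ nearly attain $\alpha(\theta)$ and $\beta(\theta)$. We may assume $\varphi_1(\theta)\ge\varphi_2(\theta)$, replacing $\varphi_1$ by $\varphi_2$ otherwise. Then

$$\varphi=\min\{\varphi_1,\ \varphi_2+\varphi_1(\theta)-\varphi_2(\theta)\}$$

is a profile with $\varphi(\theta)=\varphi_1(\theta)$ and $\varphi^\sharp(\theta)\ge\varphi_2^\sharp(\theta)$. This gives "$\ge$", and "$\le$" is the triangle inequality.

(d) Extend $\varphi$ by zero to $\mathbb R$, convolve it with a smooth probability density supported in $[\varepsilon,2\varepsilon]$, and multiply by $1-\varepsilon$. $\square$

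Given $t>0$, set

$$a=\alpha(t),\qquad s=\frac{t\beta(t)}{1-a},\qquad b=\alpha(s).$$

Call $t$ *regular* if $a<1$ and $b<1$. Every positive number below a regular number is regular.

We use formal series $Y=\sum_wY[w]\,w$, where $w$ runs over all words in two noncommuting letters $p,q$, including the empty word $\varnothing$. Let $|w|$ be the value of $w$ at $p=a$, $q=b$, and put $|Y|=\sum_w|Y[w]|\,|w|$. This norm is submultiplicative. Define

$$\begin{gathered}D=(1+p)^{-1},\qquad R=(1-q)^{-1},\qquad U=R(p+q),\\ H=R+\tfrac14U^2W,\qquad J=R+\tfrac12U^2W,\qquad K=J-1,\end{gathered}\tag{6}$$

where $W=R$ for procedure (2) and $W=D$ for procedure (3). These series have finite norm when $t$ is regular.

Let $\Lambda\in\{1,K\}$. Grouping words by their last letter $q$ determines numbers $c_k$ and series $S_k$, which depend on $\Lambda$ but not on $t$, such that

$$\Lambda\big(H(1-q)-1\big)D=\sum_{k\ge0}(c_k+S_kq)(-p)^k.\tag{7}$$

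Setting $q=0$ shows that all $c_k\ge0$, that $c_2=\frac14$ for $\Lambda=1$, and that $c_4=\frac18$ for $\Lambda=K$. For regular $t$, put

$$\mathcal E(\Lambda)=t\beta(t)\sum_{k\ge0}a^k\Big(c_k+\sum_w|w|\,N_s\big(S_k[w],(\Lambda H)[w]\big)\Big),\tag{8}$$

$$E_1(t)=s,\qquad E_2(t)=\mathcal E(1),\qquad E_3(t)=\mathcal E(K)+|J|\,\nu(E_2(t))\,E_2(t).\tag{9}$$

Set also $E_i(0)=0$. The triangle inequality for $N_s$ shows that these quantities are finite, with

$$E_2\le Z:=s\big(|H(1-q)-1|+|H|\beta(s)\big),\qquad E_3\le\big(|K|+|J|\nu(Z)\big)Z.\tag{10}$$

By Lemma 1(b) and the values of $c_2$ and $c_4$ above, each ratio $E_i(t)/t$ is strictly increasing on the regular numbers. Our radius is

$$r_*=\sup\{t\text{ regular}:E_i(t)<t\text{ for }i=1,2,3\},\tag{11}$$

with $r_*=0$ if the set is empty. Every $t\in(0,r_*)$ is regular and satisfies $E_i(t)<t$.

Let $S(x_*,\varrho)$ be the open ball of radius $\varrho$ about $x_*$. The conditions (C) with radius $\varrho$ are as follows.

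- **(C₁)** $F$ is continuously Fréchet differentiable, $F(x_*)=0$, the bounded inverse $\Gamma=F'(x_*)^{-1}$ exists, and $S(x_*,\varrho)\subset\Omega$.
- **(C₂)** $\|\Gamma(F'(x)-F'(x_*))\|\le\psi_0(\|x-x_*\|)$ for $x\in S(x_*,\varrho)$.
- **(C₃)** $\|\Gamma(F'(x)-F'(x_*+\mu(x-x_*)))\|\le\psi((1-\mu)\|x-x_*\|)$ for $x\in S(x_*,\varrho)$ and $0\le\mu\le1$.

The first two inequalities in (B) imply (C₂) and (C₃). When $\psi(0)=0$, they also imply continuity of $F'$ on the ball.

**Theorem 1.** *Suppose that (C) holds with $0<\varrho\le r_*$, and let $x_0\in S(x_*,\varrho)$. Then procedure (2), respectively (3), is well defined, all its points lie in $S(x_*,\varrho)$, and $x_\sigma\to x_*$. With $t_\sigma=\|x_\sigma-x_*\|$,*

$$\|y_\sigma-x_*\|\le E_1(t_\sigma),\qquad\|z_\sigma-x_*\|\le E_2(t_\sigma),\qquad\|x_{\sigma+1}-x_*\|\le E_3(t_\sigma).\tag{12}$$

*As in [1], if (C₂) holds throughout $\Omega$ and $\bar\psi_0(\bar r)<1$, then $x_*$ is the only solution of (1) in $\Omega$ within distance $\bar r$ of $x_*$.*

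**Proof.** Translations and the replacement of $F$ by $\Gamma F$ do not affect the procedures. We may therefore assume that $x_*=0$ and $F(x)=x+T(x)$, where $T(0)=0$ and $T'(0)=0$.

Let $0<\|x\|<\varrho$. For a unit vector $e$ and a unit functional $\ell$, the function $\theta\mapsto\ell\big(T'(\min\{\theta,\|x\|\}\,x/\|x\|)e\big)$ is a profile. Hence

$$\Big\|cT'(x)+c'\Big(T'(x)-\int_0^1T'(\mu x)\,d\mu\Big)\Big\|\le N_{\|x\|}(c,c').\tag{13}$$

This also holds for $x=0$.

Consider one iteration $x\mapsto y,z,x_+$ with $\|x\|=t\in(0,\varrho)$. Put $P=T'(x)$ and $f=Px-T(x)$. By (13), $\|P\|\le a<1$ and $\|f\|\le t\beta(t)$. Thus

$$y=(I+P)^{-1}f,\qquad\|y\|\le s<t.$$

Put $Q=-T'(y)$ and $Q^\sharp=Q+\int_0^1T'(\mu y)\,d\mu$. Then $F(y)=(I-Q+Q^\sharp)y$. By (13) and Lemma 1(b),

$$\|cQ+c'Q^\sharp\|\le N_s(c,c').$$

In particular $\|Q\|\le b<1$, so we may substitute $p=P$ and $q=Q$ in (6). Then $D=F'(x)^{-1}$, $R=F'(y)^{-1}$ and $F'(y)^{-1}F'(x)=I+U$.

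The weights in (2) are $I+U^2/4$ and $I+U^2/2$. Those in (3) are $I+U+U^2/4$ and $I+U+U^2/2$, and $(I+U)D=R$. In both cases,

$$z=y-HF(y),\qquad x_+=z-JF(z).$$

Consequently $-z=(H(I-Q)-I)Df+HQ^\sharp Df$. By (7),

$$\begin{aligned}-\Lambda z&=\sum_{k\ge0}\Big(c_kI+\sum_ww(P,Q)\big(S_k[w]\,Q+(\Lambda H)[w]\,Q^\sharp\big)\Big)(-P)^kf,\\ x_+&=-Kz-JT(z).\end{aligned}\tag{14}$$

Taking norms gives $\|\Lambda z\|\le\mathcal E(\Lambda)$. In particular $\|z\|\le E_2(t)<t$, so $F(z)$ is defined. By (13), $\|T(z)\|\le\nu(\|z\|)\|z\|$. Therefore $\|x_+\|\le E_3(t)<t$.

Induction proves (12). If $t_0>0$, it also gives $t_{\sigma+1}\le(E_3(t_0)/t_0)\,t_\sigma$, so $t_\sigma\to0$. Finally, a solution $x\in\Omega$ with $\|x\|\le\bar r$ satisfies $\|x\|=\|T(x)\|\le\bar\psi_0(\bar r)\|x\|$, whence $x=0$. $\square$

To prove that Theorem 1 is sharp, we need to prescribe the derivative on three rays. We write $e\otimes\ell$ for the operator $x\mapsto\ell(x)e$.

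**Lemma 2.** *Let $X=\mathbb Re_1\oplus_1X'$ be finite dimensional, with $\|e_1\|=1$. Let $e_2,e_3\in X'$ be unit vectors with $\|e_2-e_3\|=2$. Let $M_1,M_2,M_3$ be $C^\infty$ functions from $[0,\infty)$ to the operators on $X$, vanishing near $0$, such that for some $\lambda\in(0,1)$*

$$\|M_i(\theta)\|\le\lambda\psi_0(\theta),\qquad\|M_i(\theta)-M_i(\theta')\|\le\lambda\psi(|\theta-\theta'|).$$

*For every finite $\varrho$ there is a $C^\infty$ map $T:X\to X$, vanishing near $0$, such that $T'(\theta e_i)=M_i(\theta)$ and $F=I+T$ satisfies (C) with $x_*=0$ and radius $\varrho$.*

**Proof.** Let $\ell_1$ be the coordinate along $e_1$. Choose a unit functional $\ell_2$ with $\ell_2(e_1)=0$ and $\ell_2(e_2-e_3)=2$, and put $\ell_3=-\ell_2$. Then

$$\ell_i(e_i)=1,\qquad\ell_j(e_i)\le0\quad(j\ne i),\qquad|\ell_1(x)|+|\ell_2(x)|\le\|x\|.$$

Extend the $M_i$ by zero, so that they vanish on $(-\infty,\theta_0]$ for some $\theta_0>0$. Define

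$$T_0(x)=\sum_{i=1}^3\int_0^{\ell_i(x)}M_i(\theta)e_i\,d\theta,\qquad\text{so that}\qquad T_0'(x)=\sum_{i=1}^3M_i(\ell_i(x))e_i\otimes\ell_i.$$

On each ray from $0$, at least one of the terms $i=2,3$ vanishes identically. Hence $T_0'$ obeys the bounds (C₂) and (C₃) with $\lambda\psi_0$ and $\lambda\psi$.

It remains to correct the derivative in the transversal directions. Put $Y_i=M_i-M_ie_i\otimes\ell_i$, so that $Y_ie_i=0$. For $\varepsilon>0$, choose a smooth function $\chi_i:\ker\ell_i\to[0,1]$ that equals $1$ near $0$, is supported in $\|\xi\|\le\varepsilon$, and satisfies $\|\xi\|\,\|\chi_i'(\xi)\|\le\varepsilon$. A slowly varying function of the logarithm of a Euclidean norm has these properties.

If $\ell_i(x)>0$, write $x=\theta(e_i+\xi)$ with $\theta=\ell_i(x)$ and $\xi\in\ker\ell_i$, and set $T_i(x)=\chi_i(\xi)Y_i(\theta)x$. Set $T_i=0$ elsewhere. This map is smooth, and

$$T_i'(x)=\chi_i(\xi)Y_i(\theta)+\Big[\chi_i(\xi)\,\theta Y_i'(\theta)\xi\otimes\ell_i+Y_i(\theta)\xi\otimes\big(\chi_i'(\xi)\Pi\big)\Big],$$

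where $\Pi=I-(e_i+\xi)\otimes\ell_i$.

Let $T=T_0+T_1+T_2+T_3$. Take $\varepsilon$ so small that the three cones $\|\xi\|\le\varepsilon$ are disjoint and $\varrho\varepsilon\le\theta_0$. Outside the cones, $T'=T_0'$. At points of $S(0,\varrho)$ in the $i$-th cone, $\ell_j(x)\le\theta_0$ for $j\ne i$. There we have

$$T'(x)=(1-\chi_i(\xi))\,T_0'(x)+\chi_i(\xi)M_i(\theta)+[\,\cdots],$$

with the same bracket as above.

Along a ray, $\xi$ is constant and $\theta/\|x\|$ is a constant at most $1$. So the first two terms together obey the bounds with $\lambda\psi_0$ and $\lambda\psi$. As a function of $\theta\in[0,\varrho]$, the bracket vanishes on $[0,\theta_0]$, and its supremum and Lipschitz constant are $O(\varepsilon)$ uniformly in $\xi$. Since $\psi_0(\theta_0)>0$, Lemma 1(a) shows that for small $\varepsilon$ it obeys the bounds with $(1-\lambda)\psi_0$ and $(1-\lambda)\psi$. This proves (C). At $\xi=0$ we get $T'(\theta e_i)=M_i(\theta)$. $\square$

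**Theorem 2.** *The following statements hold for each of the procedures (2) and (3).*

(a) *Let $t$ be regular and $t<\varrho<\infty$. There are $C^\infty$ maps on finite-dimensional normed spaces, satisfying (C) with $x_*=0$ and radius $\varrho$, and points $x_0$ of norm $t$, for which $(\|y_0\|,\|z_0\|,\|x_1\|)$ is arbitrarily close to $(E_1(t),E_2(t),E_3(t))$.*

(b) *Let $r_*<\varrho<\infty$. There are such a map and a point $x_0\in S(0,\varrho)$ for which one of $y_0,z_0,x_1$ has norm greater than $\varrho$.*

*Thus no bound in (12) can be lowered at any $t$, and Theorem 1 is false for every radius larger than $r_*$.*

**Proof.** (a) Fix $n\ge2$, strict profiles $\varphi_1,\dots,\varphi_4$ with $\varphi_1^\sharp(t)>0$ and $\varphi_2(t)>0$, and a finite nonempty set $\Phi$ of strict profiles. Let $X$ be the $\ell^1$-sum of the following spaces, where $0\le k\le n$ and $w$ runs over the words of length at most $n$:

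- lines spanned by unit vectors $e_1$, $u_k$ and $u'_w$;
- copies $V_{w,k}$ of $\ell^\infty(\Phi)$.

Let $X'$ be the sum of all summands except $\mathbb Re_1$.

For a letter $l\in\{p,q\}$, let $\Sigma_l$ map $V_{w,k}$ identically onto $V_{lw,k}$, send $u'_w$ to $u'_{lw}$, and annihilate $e_1$. Put $\Sigma_pu_k=u_{k+1}$ and $\Sigma_qu_k=0$. An image whose index is out of range is zero. Define

$$\begin{aligned}M_1(\theta)e_1&=\varphi_1(\theta)u_0,&M_1(\theta)&=\varphi_2(\theta)\Sigma_p\ \text{ on }X',\\ -M_2(\theta)u_k&=(\varphi(\theta))_{\varphi\in\Phi}\in V_{\varnothing,k},&-M_2(\theta)&=\varphi_3(\theta)\Sigma_q\ \text{ on the other summands.}\end{aligned}$$

The norm of an operator on an $\ell^1$-sum is the largest of its norms on the summands. Hence $M_1$ and $M_2$ satisfy the hypotheses of Lemma 2.

Put $P=M_1(t)$, $f=t\varphi_1^\sharp(t)u_0$ and

$$y=(I+P)^{-1}f=\sum_{k=0}^n\gamma_ku_k,\qquad\gamma_k=t\varphi_1^\sharp(t)(-\varphi_2(t))^k.$$

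Let $s'=\|y\|\le s$, $Q=-M_2(s')$ and $Q^\sharp=-M_2^\sharp(s')$. Define $z=y-H(I-Q+Q^\sharp)y$, so that the first identity in (14) holds.

Let $\pi_w$ be the value of $w$ at $p=\varphi_2(t)$, $q=\varphi_3(s')$. The only components of $-\Lambda z$ are $c_k\gamma_ku_k$ and

$$\gamma_k\pi_w\Big(S_k[w]\varphi(s')+(\Lambda H)[w]\varphi^\sharp(s')\Big)_{\varphi\in\Phi}\in V_{w,k}.$$

For $\Lambda=1$ we have $c_2>0$, so $z\ne0$. Since all $c_k\ge0$, the vectors $y$ and $z$ have opposite signs in every coordinate that they share. Therefore $e_2=y/\|y\|$ and $e_3=z/\|z\|$ satisfy $\|e_2-e_3\|=2$.

Choose a unit functional $\ell$ with $\ell(e_3)=1$, put $M_3(\theta)=\varphi_4(\theta)\,u'_\varnothing\otimes\ell$, and apply Lemma 2. For the resulting map, the procedure started at $x_0=te_1$ produces exactly $y_0=y$ and $z_0=z$. Moreover,

$$JT(z)=\|z\|\,\bar\varphi_4(\|z\|)\sum_wJ[w]\pi_wu'_w.$$

All the listed components lie in different summands, so their norms add in (14). Termwise comparison with (8) and (9) shows that the three norms are at most $E_i(t)$.

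To approach equality, make the choices in the following order.

1. Choose $\varphi_4$ with $\bar\varphi_4(E_2(t))$ close to $\nu(E_2(t))$.
2. Retain finitely many terms that nearly exhaust $\mathcal E(1)$, $\mathcal E(K)$ and $|J|$. Choose $\varphi_3(s)$ close to $b$, and let $\Phi$ nearly attain each retained value of $N_s$.
3. Choose $\varphi_1^\sharp(t)$ close to $\beta(t)$, $\varphi_2(t)$ close to $a$, and $n$ large. Then $s'$ is as close to $s$ as required.

These choices are possible by Lemma 1(d). Continuity of the finitely many profiles fixed in the first two steps proves (a).

(b) Choose $t\in(r_*,\varrho)$. If $t$ is regular, then (11) and strict monotonicity of the ratios give $E_i(t)>t$ for some $i$. By (a), one of the three points can have norm $t'>t$.

If $t$ is not regular, then either $a\ge1$, or $a<1$ and $s>t$. In both cases we can choose strict profiles with $0<\varphi_2(t)<1$ and $\varphi_1^\sharp(t)>1-\varphi_2(t)$. For large $n$, the vector $y$ constructed above has norm $t'>t$. Lemma 2, with $M_2=M_3=0$ and $e_3=-e_2$, realizes this first step.

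In either case, choose $\kappa<1$ with $t<\kappa\varrho<t'$. The map $x\mapsto F(\kappa x)/\kappa$ still satisfies (C) with radius $\varrho$. Its iterates from $x_0/\kappa$ are the former iterates divided by $\kappa$, and $t/\kappa<\varrho<t'/\kappa$. $\square$

**Remark 1.** If the map in (b) is restricted to a ball $\Omega$ slightly larger than $S(0,\varrho)$, the iteration leaves $\Omega$ and breaks down. This is the sense in which we call a radius optimal. We do not claim that the orbit cannot return when (C) also holds on a larger set. Nor do we claim optimality for each individual space.

For procedure (2), the series can be summed up to a small correction. In this case put

$$\tau=\frac{a+b}{1-b},\quad h=\frac{1+\tau^2/4}{1-b},\quad j=\frac{1+\tau^2/2}{1-b},\quad g=\frac{(1-a^2)b^2}{(1-b)^2},\quad d=\frac g4+h\beta(s).$$

Then $|U|=\tau$, $|H|=h$, $|J|=j$ and $|K|=j-1$. Define also

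$$\delta(\lambda)=N_s(-\lambda,1)-\beta(s)+\lambda b,\qquad\Delta=\frac{a(1-a)\,\delta(1/4)}{1-b}.$$

**Proposition 1.** *For procedure (2) and regular $t$,*

$$\begin{aligned}E_2&=s\left[\tfrac14a^2+d+\Delta_1\right],\\ E_3&=s\left[\tfrac18a^2(a^2+g+2jb)+(j-1)d+\Delta_K\right]+j\nu(E_2)E_2,\end{aligned}\tag{15}$$

*where*

$$\Delta_\Lambda=a(1-a)\sum_{(\Lambda H)[w]>0}|w|\,(\Lambda H)[w]\ \delta\!\left(\frac{(\Lambda R)[w]}{4(\Lambda H)[w]}\right),\qquad0\le\Delta_\Lambda\le|\Lambda|\,\Delta.$$

**Proof.** Here $H(1-q)-1=U^2/4$. From $UD=R-D$, $R=1+Rq$ and $D=1-p+p^2D$ we obtain

$$U^2D=p^2D+URq+Rqp.\tag{16}$$

Also $K=Jq+U^2/2$, so that

$$Kp^2D=Jqp^2D+\tfrac12\big(p^4D+URqp^2+Rqp^3\big).$$

For both values of $\Lambda$, it follows that $S_0=\frac14\Lambda UR$ and $S_1=-\frac14\Lambda R$. The other nonzero data in (7) are:

- for $\Lambda=1$: $c_k=\frac14$ for $k\ge2$;
- for $\Lambda=K$: $S_2=\frac14J+\frac18UR$, $S_3=\frac14J-\frac18R$, and $c_k=\frac18$, $S_k=\frac14J$ for $k\ge4$.

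The series $R$, $U$, $K$, $H-R$ and $J-R$ have nonnegative coefficients. Hence so does $S_k$ for $k\ne1$. For these $k$, Lemma 1(c) gives $N_s(c,c')=cb+c'\beta(s)$ in (8). For $k=1$ there is the additional term $c'\delta(-c/c')$, where $0\le-c/c'\le\frac14$. Summing, and using $t\beta(t)=(1-a)s$ and $\tau-a=b(1+a)/(1-b)$, gives (15).

The function $\delta$ is convex, vanishes at $0$, and is nonnegative for $\lambda\ge0$ by the triangle inequality. Thus $\delta(\lambda)\le4\lambda\delta(1/4)$ on $[0,\frac14]$, which gives the bound on $\Delta_\Lambda$. $\square$

We next compare with Theorem 1 of [1], where $\psi$ is finite. Its error bounds are $G_it$, with

$$\hat a=\psi_0(t),\quad G_1=\frac{\bar\psi(t)}{1-\hat a},\quad\hat b=\psi_0(G_1t),\quad\eta=\frac14\Big(\frac{\hat a+\hat b}{1-\hat b}\Big)^2,\quad G_2=\Big[1+\frac{\eta\,\bar v(G_1t)}{1-\hat b}\Big]G_1,$$

$$\hat c=\psi_0(G_2t),\qquad G_3=\Big[\frac{\bar\psi(G_2t)}{1-\hat c}+\Big(\frac{\hat b+\hat c}{1-\hat c}+2\eta\Big)\frac{\bar v(G_2t)}{1-\hat b}\Big]G_2.$$

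Its radius $r$ satisfies $\psi_0(r)<1$ and $G_i\le1$ on $(0,r]$. The function $v$ is nondecreasing, so (B) at $x=x_*$ forces $v\ge1$.

**Proposition 2.** *For procedure (2) and every $v\ge1$, we have $r_*>r$. Moreover, $E_i(t)\le G_it$ on $(0,r]$, with strict inequality for $i=2,3$.*

**Proof.** Replacing $v$ by $1$ does not increase the $G_i$, so take $v=1$. Whenever $\hat a<1$ and $G_1\le1$, the number $t$ is regular, $E_1\le G_1t$, and (10) gives

$$E_2\le\hat Z:=G_1t\big(\eta+(1+\eta)G_1\big),\qquad E_3\le\hat E:=\hat Z\,\frac{\hat b+2\eta+(1+2\eta)m}{1-\hat b},$$

where $m=\min\{\psi_0(\hat Z),\bar\psi(\hat Z)\}$.

Let $t\le r$. Then $G_1<G_2\le1$ and $\hat Z\le G_1t(\eta+G_2)<G_2t$. Hence $m\le\hat c<1$ and $m\le\bar\psi(G_2t)$, which yields

$$G_3\ge G_2\,\frac{\hat b+2\eta+2m}{1-\hat b}.$$

If $\eta\le\frac12$, it follows at once that $\hat E<G_3t$.

If $\eta>\frac12$, put $\kappa=1/(2\eta)$. From $G_3\le1$ we get $G_2\le\kappa$. The quotient $(\hat b+2\eta+(1+2\eta)m)/(\hat b+2\eta+2m)$ is at most $2-\kappa$. So $\hat E<G_3t$ follows from

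$$(2-\kappa)(\eta+\kappa)<2\eta+\tfrac12\le1+\eta\big(\sqrt\eta+\tfrac12\big)\le1+\frac{\eta}{1-\hat b}.$$

The middle inequality is $3\eta\le2\eta^{3/2}+1$, and the last one uses $\sqrt\eta+\frac12=(1+\hat a)/(2(1-\hat b))$.

The continuous functions $G_1t$, $\hat Z$ and $\hat E$ are thus smaller than $t$ at $t=r$, and hence slightly beyond it. Therefore $r_*>r$. $\square$

The maps in Theorem 2 need not satisfy the two-point condition in (B). We now show that, in the Lipschitz case, this stronger condition often gives no larger radius. Let $E_1^0=E_1$, and let $E_2^0,E_3^0$ be given by (15) with $\Delta_1=\Delta_K=0$, using $E_2^0$ in the last term. Let $r_0$ be the radius (11) defined by these functions.

**Theorem 3.** *Consider procedure (2) with $\psi_0(\theta)=L_0\theta$ and $\psi(\theta)=L\theta$, where $0<L_0\le L$. Put $\lambda_0=(L-L_0)/(L+L_0)$. Then, for $0\le\lambda\le\frac14$,*

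$$\alpha(\theta)=L_0\theta,\quad\nu(\theta)=\frac{L_0\theta}2,\quad\beta(\theta)=\frac{L_0(3L-L_0)}{2(L+L_0)}\,\theta,\quad\delta(\lambda)=\frac{L+L_0}2\,s\,(\lambda-\lambda_0)_+^2.\tag{17}$$

*For each regular $t$, the three values $E_i^0(t)$ are attained by a map on $(\mathbb R^3,\|\cdot\|_1)$ that satisfies (B) everywhere, with $v(\theta)=1+L_0\theta$. The optimal radius under (B), with these functions, lies in $[r_*,r_0]$. If $L\ge5L_0/3$, it equals $r_*=r_0$.*

**Proof.** The profile $\psi_0$ gives the formulas for $\alpha$ and $\nu$. Among profiles with a prescribed value at $\theta$, the smallest on $[0,\theta]$ has slope $-L_0$ up to a point $\mu\theta$ and slope $L$ afterwards. The possible values of $\mu$ fill $[\lambda_0,1]$. For this profile,

$$\varphi^\sharp(\theta)-\lambda\varphi(\theta)=\theta\left[L\big(\tfrac12-\lambda\big)-(L+L_0)\big(\tfrac12\mu^2-\lambda\mu\big)\right].$$

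The maximum occurs at $\mu=\max\{\lambda,\lambda_0\}$, and $\varphi(\theta)=L_0\theta$ when $\mu=\lambda_0$. This proves (17).

Let $\phi_\theta$ be the function with $\mu=\lambda_0$ on $[0,\theta]$, extended by $\phi_\theta(u)=L_0u$ to the rest of $\mathbb R$. It is $L$-Lipschitz and satisfies $|\phi_\theta(u)|\le L_0|u|$. Define $F=I+T$ by

$$T(\xi)=\Big(0,\ \int_0^{\xi_1}\phi_t(u)\,du-L_0\xi_1\xi_2,\ \ L_0\xi_1\xi_3-\int_0^{\xi_2+\xi_3}\phi_s(u)\,du\Big).$$

Then

$$T'(\xi)=\begin{pmatrix}0&0&0\\ \phi_t(\xi_1)-L_0\xi_2&-L_0\xi_1&0\\ L_0\xi_3&-\phi_s(\xi_2+\xi_3)&L_0\xi_1-\phi_s(\xi_2+\xi_3)\end{pmatrix}.$$

Each column is $L$-Lipschitz and has norm at most $L_0\|\xi\|_1$. Hence (B) holds.

Let $e_1,e_2,e_3$ be the standard basis and start at $x_0=te_1$. Then $f=t\beta(t)e_2$, $y_0=se_2$, and

$$Pe_2=-ae_2,\qquad Pe_3=ae_3,\qquad Qe_2=Qe_3=be_3,\qquad Q^\sharp e_2=\beta(s)e_3.$$

So (14) becomes

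$$-\Lambda z_0=t\beta(t)\sum_ka^k\Big(c_ke_2+\sum_w|w|\big(S_k[w]\,b+(\Lambda H)[w]\,\beta(s)\big)e_3\Big).$$

Every coefficient is nonnegative, since $S_k[w]\ge-\frac14(\Lambda H)[w]$ and $\beta(s)\ge b/2$. Also $-JT(z_0)=\frac12jL_0\|z_0\|^2e_3$. The summation in Proposition 1 now shows that the three norms equal $E_i^0(t)$.

Since $b$ and $\beta(s)$ are fixed multiples of $s$, the same expansion shows that the ratios $E_i^0(t)/t$ are strictly increasing. At $t=r_0$ we have $a<1$ and $s\le t$, so slightly larger numbers are regular. The dilation in the proof of Theorem 2(b) preserves (B), and therefore excludes every radius above $r_0$. Theorem 1 gives the lower bound $r_*$.

Finally, $L\ge5L_0/3$ means $\lambda_0\ge\frac14$. In that case $\Delta=0$ and $E_i=E_i^0$. $\square$

**Corollary 1.** *For procedure (2) with $\psi_0(\theta)=\psi(\theta)=L\theta^\gamma$, the exact worst-case error under (C) satisfies, as $t\to0$,*

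$$E_3(t)\sim\frac{L^{3+2\gamma}}{(1+\gamma)^{2+2\gamma}}\,t^{(1+\gamma)(1+2\gamma)}\quad(0<\gamma<1),\qquad E_3(t)\sim\frac{L^5}4\,t^6\quad(\gamma=1).$$

**Proof.** The profiles $u\mapsto Lu^\gamma$ and $u\mapsto L(\theta^\gamma-(\theta-u)_+^\gamma)$ give $\alpha(\theta)=L\theta^\gamma$ and $\beta=\nu=\alpha/(1+\gamma)$. Thus $s\sim Lt^{1+\gamma}/(1+\gamma)$, $b=Ls^\gamma$ and $d\sim b/(1+\gamma)$. Moreover $\Delta=O(ab)$ and $E_2=O(sb)$, so the last term of (15) is $o(sb^2)$.

If $\gamma<1$, then $a^2=o(b)$ and $j-1\sim b$, so $E_3\sim sb^2/(1+\gamma)$. If $\gamma=1$, then $b\sim a^2/2$ and $j-1\sim a^2$, so $E_3\sim sa^4/2$. $\square$

For the same moduli, the bound $G_3t$ of [1] has order $(1+\gamma)^2$.

## 3. Numerical Examples

The values below come from substituting in the formulas of Section 2. Since the ratios $E_i(t)/t$ and $E_i^0(t)/t$ are increasing, two evaluations enclose a radius. We scale so that $L_0=1$.

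**Example 1.** Let $L=L_0$, as in Examples 1, 3 and 4 of [1]. Then $a=t$, $b=s=t^2/(2(1-t))$, $\beta(s)=s/2$ and $\delta(1/4)=s/16$.

For procedure (2) at $t=0.5656$, Proposition 1 gives $E_1<0.3683$, $E_2<0.2200$ and $E_3<0.5645$. At $t=0.5662$ we have $E_3^0>0.5665$. Hence

$$0.5656\le r_*\le r_0\le0.5662.$$

So the two-point Lipschitz condition can enlarge the radius by at most $0.11\%$. The cancellations in (7) are needed for this accuracy: at $t=0.55$, the simpler bound (10) for $E_3$ already exceeds $0.60$.

For procedure (3), identity (16) gives $|U^2D|\le\omega:=a^2/(1-a)+b(\tau+a)/(1-b)$. Therefore

$$|H(1-q)-1|\le\frac{(1+b)\omega}4,\qquad|H|\le\frac1{1-b}+\frac\omega4,\qquad|J|-1=|K|\le\frac b{1-b}+\frac\omega2.$$

At $t=0.55$ we have $E_1<0.337$, and (10) yields $E_2<0.291$ and $E_3<0.482$. Thus $r_*\ge0.55$.

**Example 2.** Let $L=2L_0$, as in Example 5 of [1], and consider procedure (2). Then $\beta(\theta)=5\theta/6$ and $\Delta=0$. At $t=0.467$ the three errors are approximately $0.3410$, $0.2387$ and $0.4614$, while $E_3(0.468)\approx0.4785$. Hence $0.467\le r_*\le0.468$. By Theorem 3, this radius is optimal under (B). The same holds for the choice $v\equiv2$ made in [1], since $1+L_0\theta\le2$ for $\theta\le1/L_0$.

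If only the center condition is kept, that is $\psi\equiv\infty$, then $\beta(\theta)=3\theta/2$ and $\Delta=0$. At $t=0.359$ the errors are approximately $0.3016$, $0.2610$ and $0.3476$, while $E_3(0.360)\approx0.3611$. Hence $0.359\le r_*\le0.360$.

**Table 1.** Radii for Examples 1 and 2, in the original scale. The values from [1] use $v\equiv2$.

| Procedure | $\psi_0(\theta)$ | $\psi(\theta)$ | Radius in [1] | $r_*$ |
|---|---|---|---|---|
| (2) | $L\theta$ | $L\theta$ | $0.4353/L$ | in $[0.5656/L,\ 0.5662/L]$ |
| (3) | $L\theta$ | $L\theta$ | $0.2881/L$ | at least $0.55/L$ |
| (2) | $7.5\theta$ | $15\theta$ | $0.0438$ | in $[0.0622,\ 0.0624]$ |
| (2) | $7.5\theta$ | $\infty$ | not given | in $[0.0478,\ 0.0480]$ |

**Example 3.** For $L=L_0=1$, the map in Theorem 3 does not depend on $t$. It is the quadratic system

$$F(\xi)=\Big(\xi_1,\ \ \xi_2+\tfrac12\xi_1^2-\xi_1\xi_2,\ \ \xi_3+\xi_1\xi_3-\tfrac12(\xi_2+\xi_3)^2\Big).$$

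From $x_0=(\frac12,0,0)$, procedure (2) gives $y_0=(0,\frac14,0)$, $z_0=(0,-\frac1{64},-\frac{11}{192})$ and $\|x_1\|_1=\frac{673}{9216}=E_3^0(\frac12)$.

From $x_0=(t,0,0)$, it gives $\|x_1\|_1=E_3^0(t)\sim t^6/4$ as $t\to0$, by the calculation in Corollary 1. Hence no local estimate $\|x_1-x_*\|\le C\|x_0-x_*\|^m$ with $m>6$ holds for this polynomial system. This is consistent with the computational order $5.9774$ reported for a coupled system in Table 3 of [1].

## 4. Conclusions

Under a center condition and a radial condition on $F'$, we found the exact worst-case errors of one iteration of (2) and (3) over all real Banach spaces. We also found the largest ball in which these conditions guarantee that the iterates remain and converge. For (2), the result has weaker conditions on the derivative, smaller error bounds and a strictly larger radius than Theorem 1 of [1].

Under the two-point Lipschitz condition, the radius for (2) is still optimal when $L\ge5L_0/3$. For $L_0\le L<5L_0/3$, we have only enclosed the optimal radius for that smaller class in $[r_*,r_0]$, and its exact value remains open.

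## References

1. Behl, R.; Argyros, I.K.; Mallawi, F.O. Some high-order convergent iterative procedures for nonlinear systems with local convergence. *Mathematics* **2021**, *9*, 1375.
2. Cordero, A.; Gómez, E.; Torregrosa, J.R. Efficient high-order iterative methods for solving nonlinear systems and their application on heat conduction problems. *Complexity* **2017**, *2017*, 6457532.
3. Amiri, A.; Cordero, A.; Darvishi, M.T.; Torregrosa, J.R. Stability analysis of a parametric family of seventh-order iterative methods for solving nonlinear systems. *Appl. Math. Comput.* **2018**, *323*, 43–57.
4. Argyros, I.K.; George, S. Local convergence for an eighth order method for solving equations and systems of equations. *Nonlinear Eng.* **2019**, *8*, 74–79.
5. Saxena, A.; Jaiswal, J.P.; Pardasani, K.R. Convergence criteria of a three step scheme under generalized Lipschitz condition in Banach spaces. arXiv:2203.00240, **2022**.
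6. Traub, J.F.; Woźniakowski, H. Convergence and complexity of Newton iteration for operator equations. *J. ACM* **1979**, *26*, 250–258.
7. Wang, X. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **2000**, *20*, 123–134.
8. Ferreira, O.P. Local convergence of Newton's method under majorant condition. *J. Comput. Appl. Math.* **2011**, *235*, 1515–1522.
9. Rubbens, A.; Bousselmi, N.; Hendrickx, J.M.; Glineur, F. Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764, **2025**.
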